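\documentclass[10pt]{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ovB}{\overline{\mathbb B}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vph}{\varphi}
\newcommand{\al}{\alpha}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Steps}{Steps}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}

\title{How Many Derivatives Must HOLGRIM Match?\\ Lower Bounds and a Trichotomy}
\author{Claude}
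\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study how far the convergence theorem for the HOLGRIM algorithm of Lyons and McLeod can be improved. HOLGRIM sparsifies a sum of $\Lip(\gamma)$ functions, $\gamma\in(k,k+1]$, to accuracy $\ep$ in the derivatives up to order $q$. It selects data points greedily and matches all derivatives up to order $k$ at them, and its number of steps is at most a packing number of the data. We consider real-valued functions on finite subsets of $\R^d$, with exact recombination, small $\ep$, and constants depending on $d$ and $\gamma$. We show that the packing number is the worst-case number of steps on every data set, and that this remains so if derivatives are matched only up to an order $l\geq q$. If any point with error above $\ep$ may be selected, then for $d\geq2$ the worst-case ratio of steps to packing number obeys a trichotomy. It is of exact order $\log(1/\ep)/\log\log(1/\ep)$ when $l=q<k$, lies between two positive powers of $\log\log(1/\ep)$ when $q<l<k$, and is bounded when $l=k$. For $\gamma>1$ we also determine, up to constants, the eluder dimension of the $\Lip(\gamma)$ unit ball on the $\ep^{1/\gamma}$-fattening of any compact set.
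\end{abstract}

{\small\tableofcontents}

\section{Introduction}
A model given by a weighted sum of very many simple functions is expensive to evaluate, and it is often worthwhile to replace it by a sum with few terms. \emph{Recombination} \cite{LL12} does this by linear algebra. Given $m$ linear functionals, it replaces a convex combination by one with at most $m+1$ terms without changing the values of the functionals. The \emph{Greedy Recombination Interpolation Method} (GRIM) of Lyons and McLeod \cite{LM22} alternates between recombination and the addition of the functional on which the current error is largest. Their \emph{Higher Order Lipschitz} version (HOLGRIM) \cite{LM24} is designed for functions that are $\Lip(\gamma)$ in the sense of Stein \cite{Ste70}.

We briefly recall what is proved in \cite{LM24}. Let $\Sigma\subset\R^d$ be finite, let $\gamma\in(k,k+1]$, and let $\vph$ be a convex combination of \emph{features} of $\Lip(\gamma)$ norm at most one. The task is to find a sparse convex combination $u$ of the features whose derivatives up to a given order $q\le k$ are within $\ep$ of those of $\vph$ on $\Sigma$. At each step HOLGRIM selects a point at which the error is largest. It then uses recombination to match all derivatives up to order $k$ at all the points selected so far. By Theorem 10.1 of \cite{LM24} the number of steps is at most a constant multiple of the packing number
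\[
N:=N(\Sigma,h),\qquad\text{where}\qquad h:=\ep^{1/(\gamma-q)}.
\]

Two ingredients of the algorithm are costly. Matching order $k$ requires $\binom{d+k}{k}$ derivatives of every feature at each selected point, even if only the values of $\vph$ are of interest. Greedy selection requires a pass through the whole of $\Sigma$, whereas one might prefer to stop at the first point where the error exceeds $\ep$. The proof in \cite{LM24} never uses that the selected point is a maximiser, but it depends entirely on the derivatives, which force the selected points to be separated. Without them one has the bound inherited from GRIM, which is phrased in the dual space. Section 8 of \cite{LM24} raises the difficulty of translating such a bound into the geometry of $\Sigma$. This leads to the following goals.

\vskip4pt\noindent\textbf{MAIN GOALS}
\begin{enumerate}[label=(\arabic*)]
\item Decide whether the packing number bound for HOLGRIM can be lowered.
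\item Determine what becomes of this bound when derivatives are matched only up to an order $l\in\{q,\dots,k\}$, both with and without greedy selection.
\end{enumerate}

We work with real-valued features and small $\ep$, and constants depend only on $d$ and $\gamma$ unless we say otherwise. In this introduction recombination is exact.

With greedy selection the answer does not depend on $l$ (cf. Theorem \ref{thm:greedy}). The number of steps is always $O(N)$, so the derivatives of order above $q$ can be dispensed with. Conversely, on \emph{every} data set there are features that force order $N$ steps and order $N$ non-zero weights, provided recombination returns a vertex of the set of feasible weights. The constants matter in high dimension. For $1<\gamma\le2$ and $q=0$ there are problems that HOLGRIM solves in one step, but on which such runs take exponentially many steps in $d$ if only values are matched (cf. Remark \ref{rmk:highdim}).

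Our main results concern the case in which any point with error above $\ep$ may be selected. Set
\[
I:=N+\int_h^1N(\Sigma,\rho)\,\frac{d\rho}{\rho}.
\]
The \emph{Multiscale Convergence Theorem} \ref{thm:multi} bounds the number of steps by a constant multiple of $I/\log(2+I/N)$. On subsets of the unit cube this is $O(\ep^{-d/(\gamma-q)})$, with no logarithmic loss. When $d\geq2$ and $l=q<k$, no better bound in terms of $N$ and $I$ is possible. The \emph{Trichotomy Theorem} \ref{thm:tri} states that, for $d\geq2$, the largest possible ratio of the number of steps to $N$ is of order
\begin{equation}\label{eq:intro}
\frac{\log(1/\ep)}{\log\log(1/\ep)}\ \text{ if }l=q<k,\qquad
\big(\log\log(1/\ep)\big)^{\Theta(1)}\ \text{ if }q<l<k,\qquad
1\ \text{ if }l=k .
\end{equation}
Thus without greedy selection the packing number bound fails as soon as the top order of derivatives is left unmatched. Yet a single order beyond the target reduces the loss exponentially. We do not determine the exponent in the middle case. We show that it lies between $1$ and $\binom{d+k}{k}$, and that it is at least $d-1$ once $k$ is large compared with $dl$. All our lower bounds concern this family of algorithms. They do not concern best $n$-term approximation, for which see, for example, \cite{RR22}.

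The closest earlier work outside \cite{LM22,LM24} concerns the \emph{eluder dimension} of Russo and Van Roy \cite{RV13}, which is closely related to the case $q=l=0$. For H\"older classes it is estimated on an interval by Grant and Leslie \cite{GL20}, and in arbitrary dimension by Maran, Metelli, Papini and Restelli \cite{MMPR24}. The natural general argument applies the bound for linear classes from \cite{RV13} to the Taylor polynomials in each ball of radius comparable to $h$, and gives $O(N\log(1/\ep))$. We replace this by $O(I)$, and prove a matching lower bound on every $h$-fattened set when $\gamma>1$ (cf. Corollary \ref{cor:eluder}). For unit balls of reproducing kernel Hilbert spaces, rates for weak greedy point selection are obtained in \cite{SH17,NPU26} by arguments that rely on the Hilbert structure. We are not aware of an earlier result in which the first two orders in \eqref{eq:intro} arise from the number of derivatives interpolated.

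Our proofs draw on several known ideas. The determinant argument for greedy selection is adapted from DeVore, Petrova and Wojtaszczyk \cite{DPW13}. The square root of the dimension that appears in it, and the use of nearly orthogonal vectors to show that it is needed, are familiar from \cite{Alo09,DKWY20,LSW20}. For Theorem \ref{thm:multi} we follow the convex sets of jets that are compatible with the data, as in Fefferman's work on Whitney's problem \cite{Fef05}. We combine these with a log-determinant potential of the kind used in \cite{RV13,HKLL21}. The new step is to differentiate the potential with respect to the scale, which shows that each selected point lowers an integer rank across a whole interval of scales. For the middle case of \eqref{eq:intro} we use an estimate for near-critical values in the spirit of Yomdin \cite{Yom83} and Kurdyka \cite{Kur98}. It feeds an induction in which a polynomial that nearly vanishes on the data is removed from the function space and turned into a new coordinate.

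The remainder of the paper is organised as follows. In Section \ref{sec:lip} we fix notation for $\Lip(\gamma)$ functions and packing numbers. In Section \ref{sec:runs} we define the variants of HOLGRIM under study and reduce their analysis to that of \emph{chains}.

In Section \ref{sec:greedy} we treat greedy selection. In Section \ref{sec:rank} we prove the \emph{Rank Drop Lemma} and use it to bound the length of a chain. In Section \ref{sec:grad} we prove the much smaller bound that holds when one additional derivative is matched.

In Section \ref{sec:long} we construct long chains. In Section \ref{sec:main} we state the two main theorems, discuss their consequences, and prove them.

\section{Lipschitz Functions and Packing Numbers}\label{sec:lip}
In this section we fix notation and record two elementary estimates. Throughout, $d\geq1$, $\gamma\in(k,k+1]$, and $0\le q\le l\le k$ are integers. We write $\cP$ for the polynomials on $\R^d$ of degree at most $k$, and $D:=\dim\cP=\binom{d+k}{k}$. The letters $c,C$ denote positive constants depending only on $d$ and $\gamma$ unless stated otherwise, and $\asymp$ denotes equality up to such constants. Distances and closed balls $\ovB(x,r)$ in $\R^d$ refer to the norm $\|\cdot\|_1$.

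\begin{definition}[$\Lip(\gamma,\Sigma)$ functions]
Let $\Sigma\subset\R^d$ be closed and let $\psi=(\psi_\al)_{|\al|\le k}$ be a family of functions $\Sigma\to\R$ indexed by multi-indices. For $x\in\Sigma$ set $\cT_x\psi(y):=\sum_{|\al|\le k}\psi_\al(x)(y-x)^\al/\al!$. The $\Lip(\gamma,\Sigma)$ norm $\|\psi\|$ is the least $M$ such that, for all $x,y\in\Sigma$ and $|\al|\le k$,
\begin{equation}\label{eq:lip}
|\psi_\al(x)|\le M\qquad\text{and}\qquad|\psi_\al(y)-\partial^\al\cT_x\psi(y)|\le M\|y-x\|_1^{\gamma-|\al|}.
\end{equation}
We write $\psi(x):=\psi_0(x)$ and $\Lambda^j_\psi(x):=\max_{|\al|\le j}|\psi_\al(x)|$.
\end{definition}

This is Definition 2.2 of \cite{LM24} for $V=\R^d$ and $W=\R$, with $\ell^1$ norms on $V$ and its tensor powers. Note that $\partial^\al\psi:=(\psi_{\al+\beta})_{|\beta|\le k-|\al|}$ has $\Lip(\gamma-|\al|,\Sigma)$ norm at most $\|\psi\|$.

A smooth function is identified with its family of derivatives. If $g$ is smooth on $\R^d$ and its derivatives of orders $0,\dots,k+1$ are bounded by $A$, then for $x\in\R^d$ and $0<\rho\le1$
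\begin{equation}\label{eq:scale}
\big\|\rho^\gamma g\big((\cdot-x)/\rho\big)\big\|\le CA .
\end{equation}
Indeed, for points within distance $\rho$ the remainder in \eqref{eq:lip} is controlled by Taylor's theorem. For points further apart each of its terms can be bounded separately.

For non-empty compact $\Sigma$, let $N(\Sigma,r)$ be the largest number of points of $\Sigma$ with mutual distances greater than $r$. The balls of radius $r$ about such a maximal collection cover $\Sigma$, and we call the collection an \emph{$r$-net}. Comparing volumes within each of these balls gives
\begin{equation}\label{eq:doubling}
N(\Sigma,r/\lambda)\le(3\lambda)^dN(\Sigma,r)\qquad\text{for }\lambda\geq1 .
\end{equation}
Unless stated otherwise we assume that $0<\ep\le\ep_*$, for a sufficiently small $\ep_*=\ep_*(d,\gamma)$, and we set
\begin{equation}\label{eq:NI}
h:=\ep^{1/(\gamma-q)},\qquad N(\Sigma):=N(\Sigma,h),\qquad I(\Sigma):=N(\Sigma)+\int_h^1N(\Sigma,\rho)\frac{d\rho}\rho .
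\end{equation}
Since $N(\Sigma,\rho)\geq1$ is non-increasing in $\rho$,
\begin{equation}\label{eq:Irange}
\max\{N(\Sigma),\log(1/h)\}\le I(\Sigma)\le N(\Sigma)\big(1+\log(1/h)\big).
\end{equation}

\section{Problem Formulation}\label{sec:runs}
In this section we define the algorithms to be analysed. Let $\Sigma\subset\R^d$ be finite and non-empty, and let $0\le\ep_0<\ep$. A \emph{problem} on $\Sigma$ consists of finitely many features $f_i$ with $\|f_i\|\le1$ and a convex combination $\vph=\sum_ia_if_i$. Step (B) of HOLGRIM, followed by a rescaling, puts any linear combination into this form.

\vskip4pt\noindent\textbf{Run with Matching Order $l$}
\begin{enumerate}[label=(\Alph*)]
\item Select a point $z_1\in\Sigma$ and set $t:=1$.
\item Find a convex combination $u_t$ of at most $1+t\binom{d+l}{l}$ features with $\Lambda^l_{\vph-u_t}(z_i)\le\ep_0$ for all $i\le t$.
\item If $\Lambda^q_{\vph-u_t}\le\ep$ throughout $\Sigma$, return $u_t$; the run then has $t$ \emph{steps}. Otherwise select any $z_{t+1}\in\Sigma$ with $\Lambda^q_{\vph-u_t}(z_{t+1})>\ep$, increase $t$ by one, and go to (B).
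\end{enumerate}

Step (B) is always possible, by Lemma 3.1 of \cite{LM22}. No point is selected twice, so every run terminates. We write $\Steps_l(\Sigma)$ for the largest number of steps in any run for any problem on $\Sigma$.

A run is \emph{greedy} if each $z_{t+1}$ maximises $\Lambda^q_{\vph-u_t}$. HOLGRIM, with one new point per step and no preset limit on the number of steps, is a greedy run with $l=k$. Our $\ep$ is the threshold in its stopping criterion. GRIM with point evaluations as data is a greedy run with $q=l=0$.

A run is \emph{basic} if the weights of each $u_t$ form a vertex of the polytope of convex weights that match $\vph$ exactly, to order $l$, at $z_1,\dots,z_t$. Recombination repeatedly moves the weights along a kernel direction until one of them vanishes (cf. Section 3 of \cite{LM22}). If it is performed exactly and continued until no such direction remains, then it produces a vertex, however the equations are shuffled.

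\begin{definition}[Chains]
A \emph{chain} of length $n$ in $\Sigma$ is a sequence $(z_j,\psi_j)_{j=1}^n$, with $z_j\in\Sigma$ and $\|\psi_j\|\le2$, such that
\[
\Lambda^l_{\psi_j}(z_i)\le\ep_0\ \text{ for all }i<j\qquad\text{and}\qquad\Lambda^q_{\psi_j}(z_j)>\ep\ \text{ for all }j .
\]
\end{definition}

\begin{lemma}[Runs and Chains]\label{lem:chain}
A run with $t$ steps yields a chain of length $t-1$. Conversely, if $\Sigma$ carries a chain of length $n$ with all $\|\psi_j\|\le1$, then $\Steps_l(\Sigma)\geq n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
For the first claim take the pairs $(z_{j+1},\vph-u_j)$ with $1\le j<t$. For the second take the features $\pm\psi_j$ with equal weights, so that $\vph=0$. Then $u_t:=\psi_{t+1}$ and the point $z_{t+1}$ are permitted choices for every $t<n$.
\end{proof}

\begin{remark}
For linear functionals $\sigma,\tau_1,\dots,\tau_m$ on $\Lip(\gamma,\Sigma)$, convex duality gives
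\[
\sup\big\{\sigma(\psi):\|\psi\|\le2,\ |\tau_i(\psi)|\le\ep_0\text{ for all }i\big\}=\inf_{b\in\R^m}\Big\{2\Big\|\sigma-\sum_ib_i\tau_i\Big\|_*+\ep_0\|b\|_1\Big\}.
\]
The right-hand side is the quantity that defines the set ``Reach'' in Section 8 of \cite{LM24}. Apart from the first point and cases of equality, the step bound inherited from GRIM is therefore the maximal length of a chain. The upper bounds of Section \ref{sec:main} are proved for chains, so they translate this dual-space quantity into the geometry of $\Sigma$.
\end{remark}

\section{Greedy Selection}\label{sec:greedy}
In this section we show that the packing number is the correct order for greedy runs, whatever the matching order.

\begin{theorem}[\textbf{Greedy Selection}]\label{thm:greedy}
Let $\Sigma\subset\R^d$ be finite and non-empty, and let $0\le q\le l\le k$.
\begin{enumerate}[label=(\arabic*)]
\item Set $n_0:=\lceil16D\log_2(4D)\rceil$, $\theta:=1/(4\sqrt{n_0})$ and $r:=(\theta\ep/2)^{1/(\gamma-q)}$. If $\ep_0\le\theta\ep$, then every greedy run has at most $n_0N(\Sigma,r)\le CN(\Sigma)$ steps.
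\item There is a problem on $\Sigma$ for which every basic run has at least $cN(\Sigma)$ steps and returns at least $cN(\Sigma)$ non-zero weights.
\end{enumerate}
\end{theorem}

The lower bound rests on the following observation.

\begin{lemma}[Simplex Obstruction]\label{lem:simplex}
Let $\vph=\frac1n\sum_{i=1}^nf_i$. Suppose that at each $z\in\Sigma$ at most one of the numbers $\Lambda^l_{f_i}(z)$ is non-zero, and that for each $i$ there is $x_i\in\Sigma$ with $\Lambda^q_{f_i}(x_i)\geq4\ep$. Then every basic run has at least $n/4$ steps and returns at least $n/4$ non-zero weights.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:simplex}]
At step $t$, let $J$ be the set of $i$ for which $\Lambda^l_{f_i}$ is non-zero at some selected point. Then $\#J\le t$, and the matching conditions say precisely that the weights indexed by $J$ equal $1/n$. Suppose that $\#J+1\le n/2$. A vertex gives all the remaining weight $1-\#J/n$ to a single $i\notin J$. The error at $x_i$ is then at least $4\ep(1-(\#J+1)/n)\geq2\ep$, so the run continues. At termination we therefore have $\#J>n/2-1$. Both quantities in the statement are at least $\max\{1,\#J\}\geq n/4$.
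\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
(1) Consider the chain of a greedy run. For each $j$ choose $|\al_j|\le q$ with $|(\psi_j)_{\al_j}(z_j)|=\max_\Sigma\Lambda^q_{\psi_j}>\ep$. It suffices to show that a ball $\ovB(x,r)$ with $x\in\Sigma$ contains fewer than $n_0$ points of the chain. Suppose not. Pass to a subsequence of length $n=n_0$ inside the ball, and define $n\times n$ matrices by
\[
A_{ij}:=\frac{(\psi_j)_{\al_i}(z_i)}{(\psi_j)_{\al_j}(z_j)}\qquad\text{and}\qquad B_{ij}:=\frac{\partial^{\al_i}\cT_x\psi_j(z_i)}{(\psi_j)_{\al_j}(z_j)} .
\]
The matrix $B$ factors through $\cP$, so its rank is at most $D$. Let $L$ be obtained from $A$ by setting the entries with $i<j$ to zero. Then $\det L=1$, and greedy selection gives $|L_{ij}|\le1$. By \eqref{eq:lip},
\[
|L_{ij}-B_{ij}|\le(\ep_0+2r^{\gamma-q})/\ep\le2\theta .
\]
Hence the singular values $s_1\geq\dots\geq s_n$ of $L$ satisfy $s_1\le n$ and $\sum_{i>D}s_i^2\le4\theta^2n^2=n/4$. Since $n-D\geq n/2$, the arithmetic--geometric mean inequality yields
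\[
1=\prod_is_i^2\le n^{2D}2^{-n/2},\qquad\text{that is,}\qquad n\le4D\log_2n .
\]
But $n_0\le34D^2<(4D)^4$, so $4D\log_2n_0<n_0$. This contradiction proves the first bound, and \eqref{eq:doubling} gives the second.

(2) By \eqref{eq:scale} we may fix a smooth $g$, supported in $\ovB(0,1/2)$ and with $\partial_1^qg(0)>0$, such that $\|\rho^\gamma g((\cdot-x)/\rho)\|\le1$ for all $x$ and all $\rho\le1$. Choose $\lambda\geq1$ with $\lambda^{\gamma-q}\partial_1^qg(0)\geq4$, and set $\rho:=\lambda h\le1$. Let $x_1,\dots,x_n$ be a $\rho$-net of $\Sigma$, so that $n\geq cN(\Sigma)$ by \eqref{eq:doubling}. The features $f_i:=\rho^\gamma g((\cdot-x_i)/\rho)$ have disjoint supports and satisfy the hypotheses of Lemma \ref{lem:simplex}. Theorem \ref{thm:greedy} follows.
\end{proof}

\begin{remark}\label{rmk:highdim}
For $\ep_0=0$, the radius in Theorem 10.1 of \cite{LM24} is our $r$ with $\theta=1$. Some reduction of the radius is unavoidable when derivatives are dropped, if the factor in front of the packing number is to be polynomial in $d$.

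Let $1<\gamma\le2$, $q=l=0$, $\theta\in(0,1]$, $r:=(\theta\ep/2)^{1/\gamma}$ and $\eta:=\theta/256$. By Hoeffding's inequality and a union bound there are $n=\lfloor e^{\eta^2d/4}\rfloor$ vectors $\omega_i\in\{\pm1\}^d$ with $|\langle\omega_i,\omega_j\rangle|\le\eta d$ for $i\neq j$. Let $\Sigma$ consist of the points $x_i:=r\omega_i/(2d)$. Their mutual distances lie in $[r/4,r]$, so $N(\Sigma,r)=1$.

Let $f_j$ have value $4\ep\delta_{ij}$ at $x_i$ and gradient $8\ep\omega_j/r$ at every point. Its values differ from those of the linear function with this gradient by at most $4\ep\eta$. The remainders of order zero in \eqref{eq:lip} are thus at most $8\ep\eta\le(r/4)^\gamma$, and those of order one vanish. Hence $\|f_j\|\le1$ once $\ep$ is small in terms of $\theta$ and $\gamma$. By Lemma \ref{lem:simplex} every basic run has at least $n/4$ steps. HOLGRIM, with exact recombination, stops after one step and uses at most $d+2$ features.

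A bound of the form $d^{O(1)}N(\Sigma,r)$ therefore requires $\theta=O(\sqrt{\log d/d})$. Theorem \ref{thm:greedy} provides one with $\theta$ of order $1/\sqrt{d\log d}$.
\end{remark}

\section{Rank Drop Lemma}\label{sec:rank}
In this section we bound the length of an arbitrary chain by an integral of packing numbers. Let $B$ be the closed Euclidean unit ball of $\R^D$. For a bounded set $S\subset\R^D$ and $\theta>0$ define
\[
\rk_\theta(S):=\min\{\dim F:\ F\subset\R^D\text{ is a linear subspace and }S\subset F+\theta B\}.
\]

\begin{lemma}[\textbf{Rank Drop}]\label{lem:rank}
Let $a$ be a diagonal $D\times D$ matrix with entries in $[a_-,a_+]\subset(0,\infty)$, let $g_s:=e^{sa}$, and let $\Theta\geq1$. There is $K_0=K_0(D,a_\pm,\Theta)\geq2$ for which the following holds. Suppose that $S'\subset S$ are non-empty bounded symmetric convex sets, that $K\geq K_0$, and that a unit vector $w$ satisfies
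\[
\sup_{v\in S}|\langle w,v\rangle|\geq K\qquad\text{and}\qquad\sup_{v\in S'}|\langle w,v\rangle|\le1 .
\]
Then $\rk_1(g_sS')<\rk_\Theta(g_sS)$ for all $s$ in an interval $J\subset(-\infty,0]$ of length at least $(\log K)/(2Da_+)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
We may assume that $S$ and $S'$ are closed. John's theorem, applied in their linear spans, gives positive semidefinite matrices $A,A'$ whose ellipsoids $E:=A^{1/2}B$ and $E':=(A')^{1/2}B$ satisfy
\[
S\subset E\subset\sqrt D\,S\qquad\text{and}\qquad E'\subset S'\subset\sqrt D\,E' .
\]
Comparing support functions gives $A'\le A$, $\langle w,Aw\rangle\geq K^2$ and $\langle w,A'w\rangle\le1$.

The ellipsoids $g_sE$ and $g_sE'$ correspond to $A_s:=g_sAg_s$ and $A_s':=g_sA'g_s$. Let $\mu_m(s)\geq\mu_m'(s)$ be the $m$-th largest eigenvalues of these matrices. Since $A_s$ has the same eigenvalues as $A^{1/2}g_{2s}A^{1/2}$, we have
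\begin{equation}\label{eq:growth}
\mu_m(s+u)\geq e^{2a_-u}\mu_m(s)\qquad\text{for }u\geq0,
\end{equation}
and the same holds for $\mu_m'$.

Consider $\Phi(s):=\log\det(\Id+A_s)-\log\det(\Id+A_s')$, which tends to $0$ as $s\to-\infty$. The eigenvalues of $\Id+A$ relative to $\Id+A'$ are all at least $1$, and testing on $w$ shows that one of them is at least $K^2/2$. Thus $\Phi(0)\geq\log(K^2/2)$. Differentiating gives
\[
\frac{d\Phi}{ds}=2\tr(aX_s),\qquad\text{where}\qquad X_s:=(\Id+A_s')^{-1}-(\Id+A_s)^{-1}.
\]
Inversion reverses the order of positive definite matrices, so $X_s\geq0$. Consequently
\[
\frac{d\Phi}{ds}\le2a_+\tr X_s=2a_+\sum_{m=1}^D\nu_m(s),\qquad\text{where}\qquad\nu_m:=\frac1{1+\mu_m'}-\frac1{1+\mu_m}\in[0,1].
\]
We may therefore fix $m$ with $\int_{-\infty}^0\nu_m\,ds\geq\log(K^2/2)/(2Da_+)$. Set
\[
J:=\{s\le0:\ \mu_m(s)>D\Theta^2\text{ and }\mu_m'(s)\le1/D\},
\]
which is an interval by \eqref{eq:growth}. We have $\nu_m\le\mu_m$, so by \eqref{eq:growth} the set where $\mu_m\le D\Theta^2$ contributes at most $D\Theta^2/(2a_-)$ to the integral. On the set where $\mu_m'>1/D$ we use $\nu_m\le1/\mu_m'$, and the contribution is at most $D/(2a_-)$. Hence, for $K_0$ large enough,
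\[
|J|\geq\frac{\log(K^2/2)}{2Da_+}-\frac{D(\Theta^2+1)}{2a_-}\geq\frac{\log K}{2Da_+}.
\]

Let $s\in J$. The set $g_sS'$ lies in $\sqrt D\,g_sE'$, whose $m$-th semi-axis is at most $1$. Thus $\rk_1(g_sS')\le m-1$. The set $g_sS$ contains $D^{-1/2}g_sE$, and hence an $m$-dimensional Euclidean ball of radius greater than $\Theta$. Any subspace of dimension less than $m$ is orthogonal to some radius of this ball. Thus $\rk_\Theta(g_sS)\geq m$, and Lemma \ref{lem:rank} is proved.
\end{proof}

\begin{lemma}[Multiscale Count]\label{lem:count}
Let $q=l=0$. There is $K_0=K_0(d,\gamma)\geq2$ such that, whenever $K\geq K_0$, $0<\ep\le2$ and $\ep_0\le\ep/K$, the length $n$ of any chain in $\Sigma$ satisfies
\[
n\log K\le2\gamma D^2\int_{\rho_0}^1N(\Sigma,\rho)\frac{d\rho}\rho,\qquad\text{where }\rho_0:=(\ep/K)^{1/\gamma}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:count}]
For $0\le t\le n$, $x\in\Sigma$ and $\rho>0$ define
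\[
S_t(x,\rho):=\Big\{\big(\rho^{|\al|-\gamma}\psi_\al(x)\big)_{|\al|\le k}:\ \|\psi\|\le2\text{ and }|\psi(z_i)|\le\ep_0\text{ for all }i\le t\Big\}\subset\R^D .
\]
These sets are bounded, symmetric and convex, and they decrease with $t$.

Let $x,y\in\Sigma$ with $\|x-y\|_1\le\rho$. By \eqref{eq:lip} we have $S_t(y,\rho)\subset US_t(x,\rho)+2\sqrt D\,B$, where
\[
(Uv)_\al:=\sum_{|\beta|\le k-|\al|}\frac{v_{\al+\beta}}{\beta!}\Big(\frac{y-x}\rho\Big)^\beta .
\]
The entries of $U$ are bounded by $1$, so its operator norm is at most $D$. With $\Gamma:=3D$ it follows that
\begin{equation}\label{eq:base}
\rk_{\Gamma\theta}S_t(y,\rho)\le\rk_\theta S_t(x,\rho)\qquad\text{for all }\theta\geq1 .
\end{equation}

Call $\rho$ a \emph{drop scale} for $j$ if $\rk_1S_j(z_j,\rho)<\rk_{\Gamma^2}S_{j-1}(z_j,\rho)$. We apply Lemma \ref{lem:rank} to $S:=S_{j-1}(z_j,\rho_0)$ and $S':=S_j(z_j,\rho_0)$, with $a$ having entries $\gamma-|\al|$, with $\Theta:=\Gamma^2$, and with $w$ the coordinate vector of $\al=0$. The function $\psi_j$ gives the hypothesis on $S$, and $\ep_0\le\rho_0^\gamma$ gives the hypothesis on $S'$. Since $g_sS_t(x,\rho_0)=S_t(x,\rho_0e^{-s})$, every $j$ has an interval of drop scales $\rho\geq\rho_0$ whose $d\rho/\rho$ measure is at least $(\log K)/(2D\gamma)$. All drop scales are less than $1$, because $S_{j-1}(z_j,\rho)\subset2\sqrt D\,B$ for $\rho\geq1$.

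Now fix $\rho$ and a $\rho$-net of $\Sigma$. Suppose that $\rho$ is a drop scale for $j$, and let $x$ be a point of the net within distance $\rho$ of $z_j$. Two applications of \eqref{eq:base} give
\[
\rk_\Gamma S_j(x,\rho)\le\rk_1S_j(z_j,\rho)<\rk_{\Gamma^2}S_{j-1}(z_j,\rho)\le\rk_\Gamma S_{j-1}(x,\rho).
\]
The sequence $t\mapsto\rk_\Gamma S_t(x,\rho)$ is non-increasing with values in $\{0,\dots,D\}$. Hence $\rho$ is a drop scale for at most $DN(\Sigma,\rho)$ indices $j$. Integrating against $d\rho/\rho$ over $[\rho_0,1]$ proves Lemma \ref{lem:count}.
\end{proof}

\section{Matching One Additional Derivative}\label{sec:grad}
In this section we show that chains are much shorter when $l>q$. We use the Tarski--Seidenberg theorem and the following standard facts about semialgebraic sets and maps; see Chapters 3, 6 and 7 of \cite{Dri98} and Section 2.6 of \cite{BCR98}.
\begin{enumerate}[label=(S\arabic*)]
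\item A semialgebraic family of non-empty sets admits a semialgebraic selection.
\item Consider a semialgebraic family of maps from subsets of $\R$ to a Euclidean space. There is a number $C_1$ such that the domain of each map is a union of at most $C_1$ points and open intervals, with every coordinate of the map $C^1$ and monotone on each interval.
\item A semialgebraic function $[2,\infty)\to\R$ grows at most polynomially at infinity.
\end{enumerate}

\begin{lemma}[Near-Critical Values]\label{lem:crit}
For positive integers $n,m,\kappa$ there is $C=C(n,m,\kappa)$ for which the following holds. Let $F:\R^n\to\R$ and $\Xi:\R^n\to\R^m$ be polynomial maps of degree at most $\kappa$, and let $M\geq2$. Let $X$ be the set of $x$ such that $F(x)\neq0$, $\|\Xi(x)\|_\infty\le1$, and
\[
|dF_x(v)|\le M\,|F(x)|\,\|d\Xi_x(v)\|_\infty\qquad\text{for all }v\in\R^n .
\]
Then $\{\log|F(x)|:x\in X\}$ is covered by at most $C$ intervals of length $C\log M$.
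\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:crit}]
Regard $M$ and the coefficients of $F$ and $\Xi$ as parameters, and set $Y:=\{|F(x)|:x\in X\}$. By (S1) we may select, for $t\in Y$, a point $x(t)\in X$ with $|F(x(t))|=t$, semialgebraically in $t$ and the parameters. By (S2), $Y$ is a union of at most $C_1=C_1(n,m,\kappa)$ points and intervals on which $x(t)$ is $C^1$ and each $\Xi_i(x(t))$ is monotone. On such an interval
\[
\frac1t=\frac{|dF_{x(t)}(x'(t))|}{|F(x(t))|}\le M\sum_{i=1}^m\Big|\frac d{dt}\Xi_i(x(t))\Big| .
\]
Each $\Xi_i(x(t))$ is monotone with values in $[-1,1]$, so the interval has $dt/t$ measure at most $2mM$.

Let $\lambda(M)$ be the supremum of $t_2/t_1$ over all $F$ and $\Xi$ of degree at most $\kappa$ and all $[t_1,t_2]\subset Y$. We have just shown that $\lambda(M)\le e^{2mMC_1}$, so $\lambda$ is finite. It is also non-decreasing and, by Tarski--Seidenberg, semialgebraic. Hence (S3) improves the bound to $\lambda(M)\le M^C$ for all $M\geq2$. Applying this to each of the at most $C_1$ pieces of $Y$ proves Lemma \ref{lem:crit}.
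\end{proof}

For the induction below we need to measure gradients in a metric that is allowed to change. Assume that $k\geq1$. Call $\Xi\in\cP^m$ an \emph{embedding} if its first $d$ components are the coordinate functions. For $P\in\cP$ and $y\in\R^d$ set
\[
[P]_{\Xi,y}:=\max\Big\{|P(y)|,\ \sup\{|dP_y(v)|:\|d\Xi_y(v)\|_\infty\le1\}\Big\}.
\]
This is a seminorm in $P$. It does not increase when a component is appended to $\Xi$.

\begin{lemma}[\textbf{Polynomial Gradient Chains}]\label{lem:poly}
Let $U\subset\cP$ be a subspace of dimension $p$ with a norm $\|\cdot\|_0$. Let $\Xi\in\cP^m$ be an embedding, and let $y_1,\dots,y_n\in\R^d$ satisfy $\|\Xi(y_j)\|_\infty\le1$. Define norms on $U$ by
\[
\|P\|_j:=\max\big\{\|P\|_0,[P]_{\Xi,y_1},\dots,[P]_{\Xi,y_j}\big\}.
\]
Suppose that $\|\cdot\|_n\le R\|\cdot\|_0$ for some $R\geq16$, and that for each $j$ there is $P_j\in U$ with $|P_j(y_j)|>4^p\|P_j\|_{j-1}$. Then $n\le C(\log\log R)^p$, where $C=C(d,k,m,p)$.
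\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
We argue by induction on $p$, for all $m$ simultaneously. Constants in this proof depend on $d,k,m,p$. If $p=0$ then $n=0$, so let $p\geq1$. Introduce the norms that ignore gradients, and their distortions,
\[
|P|_j:=\max\{\|P\|_0,|P(y_1)|,\dots,|P(y_j)|\},\qquad M_j:=\max_{P\neq0}\frac{\|P\|_j}{|P|_j}\in[1,R].
\]
Identify $U$ with $\R^p$ by means of an Auerbach basis for $\|\cdot\|_0$. The coefficient vector $\xi$ of $P$ then satisfies $\|\xi\|_\infty\le\|P\|_0\le p\|\xi\|_\infty$. Set $v_j:=-\log\vol\{P:\|P\|_j\le1\}$.

\emph{Step 1: volumes control norms.} We claim that
\begin{equation}\label{eq:volnorm}
\|\cdot\|_j\le p\,e^{v_j-v_i}\|\cdot\|_i\qquad\text{for }i\le j .
\end{equation}
Let $\|P\|_i=1$ and $\|P\|_j=\lambda$. Choose a linear functional $\phi$ with $|\phi|\le\|\cdot\|_j$ and $\phi(P)=\lambda$. Let $Z$ be the section of the unit ball of $\|\cdot\|_j$ by $\ker\phi$. Normalise the measure $|\cdot|$ on $\ker\phi$ so that its product with $d\phi$ is the volume. The central section of a symmetric convex body is the largest among parallel sections, so $e^{-v_j}\le2|Z|$. The unit ball of $\|\cdot\|_i$ contains the convex hull of $Z$ and $\pm P$, so $e^{-v_i}\geq2\lambda|Z|/p$. This proves \eqref{eq:volnorm}. Applying it to $P_j$ gives
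\begin{equation}\label{eq:gap}
v_j-v_{j-1}\geq\log(4^p/p)\geq\log2 .
\end{equation}

\emph{Step 2: for every $M\geq2$, the set $\{v_j:M_j\le M^2\}$ is covered by at most $C$ intervals of length $\frac12\log M$.} Let $G(y)\in\R^p$ be the vector of values of the basis at $y$, and let $e_1,\dots,e_p$ be the coordinate vectors. Given $j$, choose $w_1,\dots,w_p$ from the list
\[
e_1,\dots,e_p,\ G(y_1),\dots,G(y_j)
\]
so as to maximise $\Delta_j:=|\det(w_1,\dots,w_p)|$. By Cramer's rule every vector of the list is a combination of the $w_a$ with coefficients in $[-1,1]$. Hence $|P|_j$ is within a factor $p^2$ of $\max_a|\langle\xi,w_a\rangle|$, and so
\begin{equation}\label{eq:vDelta}
|v_j-\log\Delta_j|\le p\log M_j+C .
\end{equation}

After reordering, $w_a=G(x_a)$ with $x_a\in\{y_1,\dots,y_j\}$ for $a\le b$, and the other $w_a$ are coordinate vectors. If $b=0$ then $\Delta_j=1$. Otherwise $\Delta_j=|F(x)|$, where $x=(x_1,\dots,x_b)$ and
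\[
F(x_1',\dots,x_b'):=\det\big(G(x_1'),\dots,G(x_b'),w_{b+1},\dots,w_p\big).
\]
Up to sign, at most $2^p$ different polynomials $F$ occur as $j$ varies.

For $a\le b$, let $Q_a(y)$ be obtained from $F(x)$ by replacing $x_a$ with $y$ and dividing by $F(x)$. Then $Q_a\in U$. By maximality of $\Delta_j$, its coefficients and its values at $y_1,\dots,y_j$ lie in $[-1,1]$. Thus $|Q_a|_j\le p$, and so $[Q_a]_{\Xi,x_a}\le pM_j$. It follows that, for all $\zeta_1,\dots,\zeta_b\in\R^d$,
\[
|dF_x(\zeta_1,\dots,\zeta_b)|=|F(x)|\,\Big|\sum_{a\le b}(dQ_a)_{x_a}(\zeta_a)\Big|\le p^2M_j\,|F(x)|\max_{a\le b}\|d\Xi_{x_a}(\zeta_a)\|_\infty .
\]
Apply Lemma \ref{lem:crit} to each possible $F$, with the map $(\Xi(x_1'),\dots,\Xi(x_b'))$ and the parameter $p^2M^2$. The values $\log\Delta_j$ with $M_j\le M^2$ are covered by at most $C$ intervals of length $C\log M$. By \eqref{eq:vDelta} so are the corresponding $v_j$. Subdividing the intervals completes Step 2.

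\emph{Step 3: lowering the dimension.} Set $M_*:=4p^2$. By Step 2 and \eqref{eq:gap}, at most $C$ indices have $M_j\le M_*$. Every other index satisfies $M<M_j\le M^2$ for one of the numbers $M=M_*^{2^s}<R$ with $s\in\{0,1,\dots\}$. There are at most $C\log\log R$ such numbers. Fix one of them, and fix one of the intervals that Step 2 provides for it. Let $j_0<\dots<j_t$ be the indices with $M<M_j\le M^2$ and $v_j$ in this interval. It suffices to prove that $t\le C(\log\log R)^{p-1}$.

By \eqref{eq:volnorm},
\begin{equation}\label{eq:window}
\|\cdot\|_{j_t}\le p\sqrt M\,\|\cdot\|_{j_0}.
\end{equation}
Since $M_{j_t}>M$, there is $Q\in U$ with $\|Q\|_{j_t}=1$ and $|Q(y_i)|\le1/M$ for all $i\le j_t$. The embedding $\Xi':=(\Xi,MQ)$ therefore satisfies
\begin{equation}\label{eq:Qsmall}
\|\Xi'(y_i)\|_\infty\le1\qquad\text{and}\qquad[Q]_{\Xi',y_i}\le1/M\qquad\text{for all }i\le j_t .
\end{equation}
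Choose a linear functional $\phi$ on $U$ with $\phi(Q)=1$ and $|\phi|\le\|\cdot\|_{j_t}$. Equip $U':=\ker\phi$ with the norm $\|P'\|_0':=\min_{s\in\R}\|P'+sQ\|_{j_0}$. We verify the hypotheses of the lemma for $U'$, $\Xi'$, the points $y_{j_1},\dots,y_{j_t}$, and the same $R$.

Let $P'\in U'$, and let $P=P'+sQ$ attain the minimum defining $\|P'\|_0'$. Then $s=\phi(P)$, so for $i\le j_t$
\[
[P']_{\Xi',y_i}\le\|P'\|_{j_t}\le2\|P\|_{j_t}\le2p\sqrt M\,\|P'\|_0'\le R\,\|P'\|_0' .
\]
Here we used \eqref{eq:window} and $4p^2\le M\le R$. This is the first hypothesis.

Next let $j\in\{j_1,\dots,j_t\}$, and normalise $P_j$ so that $\|P_j\|_{j-1}=1$. Set $P_j':=P_j-\phi(P_j)Q\in U'$. Since $j_0\le j-1$, we have $\|P_j'\|_0'\le\|P_j\|_{j_0}\le1$, and \eqref{eq:window} gives $|\phi(P_j)|\le p\sqrt M\le M$. By \eqref{eq:Qsmall},
\[
[P_j']_{\Xi',y_i}\le2\ \text{ for }i<j,\qquad\text{whilst}\qquad|P_j'(y_j)|>4^p-1\geq2\cdot4^{p-1}.
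\]
This is the second hypothesis. As $\dim U'=p-1$, the induction gives the required bound on $t$, and Lemma \ref{lem:poly} is proved.
\end{proof}

\begin{lemma}[One Additional Derivative]\label{lem:extra}
Let $q<l\le k$, set $K_1:=2+3d\,4^D$, and suppose that $\ep_0\le\ep/K_1$. Then every chain in $\Sigma$ has length at most $CN(\Sigma)(\log\log(1/\ep))^D$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:extra}]
Losing a factor of at most $D$, we may pass to a subsequence for which a single $|\al|\le q$ satisfies $|(\psi_j)_\al(z_j)|>\ep$ for all $j$. Set $\gamma':=\gamma-|\al|>1$ and $\rho:=(\ep/K_1)^{1/\gamma'}$, so that $ch\le\rho\le1$. By \eqref{eq:doubling} it suffices to treat a subsequence contained in one ball $\ovB(x,\rho)$ with $x\in\Sigma$. Define
\[
y_j:=(z_j-x)/\rho\qquad\text{and}\qquad P_j(y):=\rho^{-\gamma'}(\partial^\al\cT_x\psi_j)(x+\rho y).
\]
We have $l\geq|\al|+1$ and $\ep_0\le\rho^{\gamma'}$. Hence \eqref{eq:lip} shows that $P_j$ and its first partial derivatives are bounded by $3$ at $y_i$ for $i<j$, and that $|P_j(y_j)|>K_1-2$.

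Take $U:=\cP$, let $\Xi$ be the identity, and let $\|P\|_0$ be $\rho^{\gamma'}$ times the largest absolute value of a coefficient of $P$. Then $\|P_j\|_0\le2$, so $\|P_j\|_{j-1}\le3d$. Lemma \ref{lem:poly} applies with $R=C/\ep$, and Lemma \ref{lem:extra} follows.
\end{proof}

\section{Construction of Long Chains}\label{sec:long}
In this section we construct long chains inside a single ball of radius $h/4$. Let $x\in\R^d$ and $h\le\rho\le1$, and set $H:=\log(\rho/h)$. A chain is \emph{localised at $(x,\rho)$} if its points lie in $\ovB(x,h/4)$ and its functions are smooth, supported in $\ovB(x,\rho/2)$, and of $\Lip(\gamma,\R^d)$ norm at most $1$.

Fix a smooth $\chi$ that equals $1$ on $\ovB(0,1/3)$ and is supported in $\ovB(0,1/2)$. If the coefficients of $P\in\cP$ are bounded by $R$, then \eqref{eq:scale}, applied to $g(w)=(h/\rho)^\gamma P(\rho w/h)\chi(w)$, shows that
\begin{equation}\label{eq:cutoff}
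\text{the function }\ x+hw\mapsto h^\gamma P(w)\chi(hw/\rho)\ \text{ has norm at most }CRe^{-(\gamma-k)H}.
\end{equation}
The next lemma turns approximate vanishing of polynomials into exact vanishing of $\Lip(\gamma)$ functions.

\begin{lemma}[Correction]\label{lem:correct}
There is $c_0=c_0(d,\gamma)>0$ for which the following holds. Let $y_1,\dots,y_n\in\ovB(0,1/4)$ have mutual distances at least $1/(8n)$. Let $P_1,\dots,P_n\in\cP$ have coefficients bounded by $c_0e^{(\gamma-k)H}$, and suppose that
\[
\max_{|\al|\le l}|\partial^\al P_j(y_i)|\le c_0n^{-\gamma-1}\ \text{ for }i<j,\qquad\max_{|\al|=q}|\partial^\al P_j(y_j)|>1 .
\]
Then there is a chain $(x+hy_j,\psi_j)_{j=1}^n$ with $\ep_0=0$ that is localised at $(x,\rho)$. Moreover $\partial^\al\psi_j(x+hy_j)=\ep\,\partial^\al P_j(y_j)$ for $|\al|=q$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:correct}]
Let $\pi_{ij}$ be the Taylor polynomial of degree $l$ of $P_j$ at $y_i$, and define
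\[
\psi_j(x+hw):=h^\gamma\Big(P_j(w)\chi(hw/\rho)-\sum_{i<j}\pi_{ij}(w)\,\chi\big(8n(w-y_i)\big)\Big).
\]
This function is supported in $\ovB(x,\rho/2)$. By \eqref{eq:cutoff} the first term has norm at most $Cc_0$. By \eqref{eq:scale} at the scale $h/(8n)$, each of the other terms has norm at most $C(8n)^\gamma c_0n^{-\gamma-1}$. Hence $\|\psi_j\|\le1$ if $c_0$ is small enough.

Near $y_i$, for $i<j$, the expression in brackets equals $P_j-\pi_{ij}$, whose derivatives up to order $l$ vanish at $y_i$. Near $y_j$ it equals $P_j$. Since $h^{\gamma-q}=\ep$, Lemma \ref{lem:correct} follows.
\end{proof}

For $d\geq2$ and $l<k$ define
\begin{equation}\label{eq:m}
m_*:=\min\Big\{d-1,\ 1+\Big\lfloor\frac{k-l-1}{2l+1}\Big\rfloor\Big\}\geq1 .
\end{equation}

\begin{lemma}[\textbf{Long Chains}]\label{lem:long}
There is $H_0=H_0(d,\gamma)\geq3$ such that, whenever $H\geq H_0$, there are chains localised at $(x,\rho)$ with the following properties.
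\begin{enumerate}[label=(\arabic*)]
\item If $d\geq2$ and $l=q<k$, one with $\ep_0=0$, of length $n\geq cH/\log H$, and with $\Lambda^q_{\psi_j}(z_j)\geq2n\ep$.
\item If $d\geq2$ and $l<k$, one with $\ep_0=0$ and of length at least $c(\log H)^{m_*}$.
\item If $l=q<k$ and $0<\tau\le1/4$, one with $\ep_0=2\tau\ep$, of length $\lfloor cH/\log(1/\tau)\rfloor$, and with $\Lambda^q_{\psi_j}(z_i)\le2\ep\tau^{j-i}$ for $i<j$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:long}]
(1) Set $t_j:=n^{-(\gamma+3)(n+1-j)}$ and
\[
y_j:=\Big(\frac j{8n},t_j,0,\dots,0\Big),\qquad P_j(w):=\frac{2n\,w_2^{q+1}}{t_j}.
\]
Then $\partial_2^qP_j(y_j)\geq2n$. For $i<j$, the derivatives of $P_j$ up to order $q$ at $y_i$ are at most $Cnt_i/t_j\le Cn^{-\gamma-2}$. The coefficients are at most $2n^{1+(\gamma+3)n}$. Lemma \ref{lem:correct} therefore applies with $n=\lfloor c_1H/\log H\rfloor$, provided $c_1$ is small and $H_0$ is large.

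(2) Write $m:=m_*$, $A:=m(2l+1)+1$ and $L:=\lfloor\log H/(4\log A)\rfloor$. For $1\le a\le L$ set $t_a:=\exp(-A^{2L-a})$. These numbers increase with $a$, and $t_{a-1}=t_a^A$. Let $\omega$ be the polynomial of degree $2l+1$ with $\omega(0)=0$, $\omega(1)=1$, and derivative proportional to $t^l(1-t)^l$.

List the sequences $\mathbf a=(a_1\le\dots\le a_m)$ in $\{1,\dots,L\}$ in increasing lexicographic order. Their number $n$ satisfies $L^m/m!\le n\le L^m$. If $\mathbf a$ is the $j$-th sequence, set
\[
y_j:=\Big(\frac j{8n},t_{a_1},\dots,t_{a_m},0,\dots,0\Big),\qquad
P_j(w):=2\Big(\frac{w_{m+1}}{t_{a_m}}\Big)^{l+1}\prod_{s=1}^{m-1}\omega\Big(\frac{w_{s+1}}{t_{a_s}}\Big).
\]
By \eqref{eq:m} the degree of $P_j$ is at most $k$. Also $\partial_{m+1}^qP_j(y_j)\geq2$.

Let $i<j$ correspond to the sequence $\mathbf b$, and let $s$ be the first position at which $\mathbf b$ and $\mathbf a$ differ. Write $t:=t_{a_s}$, so that $t_{b_s}\le t^A$. We bound the derivatives up to order $l$ of the $m$ factors of $P_j$ at $y_i$.
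\begin{itemize}
\item For a factor in a position before $s$ they equal those of the constant $1$, since $\omega-1$ vanishes to order $l+1$ at $1$.
\item For the factor in position $s$ they are at most $Ct_{b_s}t^{-l-1}\le Ct^{A-2l-1}$, since this factor vanishes to order $l+1$ at $0$.
\item For a factor in a later position they are at most $Ct^{-2l-1}$, since $\mathbf a$ is non-decreasing.
\end{itemize}
The factors depend on different variables. Hence the derivatives of $P_j$ up to order $l$ at $y_i$ are at most $Ct^{A-m(2l+1)}=Ct\le C\exp(-A^L)$. The coefficients of $P_j$ are at most $Ct_1^{-A}=C\exp(A^{2L})\le C\exp(\sqrt H)$. Lemma \ref{lem:correct} applies once $H_0$ is large.

(3) No correction is needed. Set $t_j:=\tau^{n+1-j}$, $z_j:=x+(ht_j,0,\dots,0)$ and
\[
\psi_j(x+hw):=h^\gamma\,\frac{2w_1^{q+1}}{(q+1)!\,t_j}\,\chi(hw/\rho).
\]
Then $\partial_1^q\psi_j(z_j)=2\ep$, and $\Lambda^q_{\psi_j}(z_i)\le2\ep t_i/t_j$. By \eqref{eq:cutoff} we have $\|\psi_j\|\le1$ if $\tau^{-n}\le e^{(\gamma-k)H/2}$ and $H_0$ is large. This finishes the proof of Lemma \ref{lem:long}.
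\end{proof}

\section{The Multiscale Convergence and Trichotomy Theorems}\label{sec:main}
In this section we state our main results for runs that need not be greedy, discuss their consequences, and then prove them. Recall that $\ep\le\ep_*(d,\gamma)$, and that $h$, $N(\Sigma)$ and $I(\Sigma)$ are defined in \eqref{eq:NI}.

\begin{theorem}[\textbf{Multiscale Convergence}]\label{thm:multi}
There is $K_*=K_*(d,\gamma)$ for which the following holds. Let $0\le q\le l\le k$ and $0\le\ep_0\le\ep/K_*$, and interpret $\ep/0$ as $\infty$. Then every finite non-empty $\Sigma\subset\R^d$ satisfies
\begin{equation}\label{eq:multi}
\Steps_l(\Sigma)\le\frac{C\,I(\Sigma)}{\log\big(2+\min\{I(\Sigma)/N(\Sigma),\ \ep/\ep_0\}\big)} .
\end{equation}
Suppose in addition that $d\geq2$ and $l=q<k$. Then for every finite non-empty $\Sigma_0\subset\R^d$ there is a finite $\Sigma\subset\R^d$, with $N(\Sigma)=N(\Sigma_0)$ and $I(\Sigma)\asymp I(\Sigma_0)$, for which the two sides of \eqref{eq:multi} agree up to a constant factor.
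\end{theorem}

\begin{theorem}[\textbf{Trichotomy}]\label{thm:tri}
Let $d\geq2$, $0\le q\le l\le k$ and $\ep_0=0$. Define
\[
\mathcal R_l(\ep):=\sup\Big\{\frac{\Steps_l(\Sigma)}{N(\Sigma)}:\ \Sigma\subset\R^d\text{ finite and non-empty}\Big\}.
\]
\begin{enumerate}[label=(\arabic*)]
\item If $l=q<k$, then $\mathcal R_l(\ep)\asymp\log(1/\ep)/\log\log(1/\ep)$.
\item If $q<l<k$, then, with $m_*\geq1$ as in \eqref{eq:m},
\[
c\,\big(\log\log(1/\ep)\big)^{m_*}\le\mathcal R_l(\ep)\le C\,\big(\log\log(1/\ep)\big)^{D}.
\]
\item If $l=k$, then $\mathcal R_l(\ep)\asymp1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (3) is the separation argument of \cite{LM24} and is included for comparison. If $\Sigma\subset[0,1]^d$ then $I(\Sigma)\le Ch^{-d}$. So \eqref{eq:multi} shows that every run then has $O(\ep^{-d/(\gamma-q)})$ steps, with neither greedy selection nor derivatives of order above $q$.
\end{remark}

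\begin{remark}
The recombination error has a visible effect when $l=q<k$ and $d\geq2$. If $\ep_0=\ep/K_*$, then Theorem \ref{thm:multi} with $\Sigma_0$ a single point, together with \eqref{eq:Irange}, shows that the worst-case ratio is of exact order $\log(1/\ep)$. Exact recombination thus gains a factor of order $\log\log(1/\ep)$ and no more.
\end{remark}

\begin{remark}
The runs produced by Lemma \ref{lem:chain} use an unfavourable output of recombination. For $q=l=0<k$ and $d\geq2$, the lower bound in Theorem \ref{thm:tri}(1) holds whichever vertex is returned. Take the chain of Lemma \ref{lem:long}(1) with $\rho=1$, and set $\Sigma:=\{z_1,\dots,z_n\}$ and $\vph:=\frac1n\sum_j\psi_j$. Consider any basic run that starts at $z_1$ and always selects the first point of the list at which the error exceeds $\ep$.

The matching conditions at $z_1,\dots,z_t$ are triangular, and say precisely that the first $t$ weights equal $1/n$. At a vertex the next weight is therefore $0$ or $1-t/n$. For $t\le n-2$ this differs from $1/n$ by at least $1/n$, so the error at $z_{t+1}$ is at least $2\ep$. The run thus takes $n-1$ steps and returns all $n\geq c\log(1/\ep)/\log\log(1/\ep)$ features. On the same problem HOLGRIM with exact recombination stops after one step, since $\Sigma$ has diameter at most $h/2$.
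\end{remark}

Recall from \cite{RV13} that the \emph{$\ep$-eluder dimension} of a class of functions is the largest $n$ for which there are $\ep'\geq\ep$, points $z_1,\dots,z_n$, and differences $\psi_j$ of two members of the class, such that
\begin{equation}\label{eq:eluder}
\sum_{i<j}\psi_j(z_i)^2\le(\ep')^2\qquad\text{and}\qquad|\psi_j(z_j)|>\ep'\qquad\text{for all }j .
\end{equation}

\begin{corollary}[Eluder Dimension]\label{cor:eluder}
Let $\Omega\subset\R^d$ be compact and non-empty, and take $q=0$, so that $h=\ep^{1/\gamma}$. The $\ep$-eluder dimension of the unit ball of $\Lip(\gamma,\Omega)$ is at most $CI(\Omega)$. If $\gamma>1$ and $\Omega_h:=\{x:\dist(x,\Omega)\le h\}$, then the $\ep$-eluder dimension of the unit ball of $\Lip(\gamma,\Omega_h)$ is $\asymp I(\Omega)$.
\end{corollary}

We conclude with the proofs.

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Let $K_*$ be the largest of the constants $K_0$ that Lemma \ref{lem:count} provides for the regularities $\gamma,\gamma-1,\dots,\gamma-k$. Write $N:=N(\Sigma)$ and $I:=I(\Sigma)$, and set
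\[
K:=\min\big\{K_*(I/N)^{(\gamma-q)/d},\ \ep/\ep_0\big\}\geq K_*,\qquad\lambda:=K^{1/(\gamma-q)} .
\]
Split a chain of length $n$ into at most $D$ subsequences, according to a multi-index $|\al|\le q$ for which $|(\psi_j)_\al(z_j)|>\ep$. On each subsequence the functions $\partial^\al\psi_j$ form a chain in $\Lip(\gamma-|\al|,\Sigma)$ with $q=l=0$. Since $(\ep/K)^{1/(\gamma-|\al|)}\geq h/\lambda$, Lemma \ref{lem:count} and \eqref{eq:doubling} give
\[
n\log K\le C\int_{h/\lambda}^1N(\Sigma,\rho)\frac{d\rho}\rho\le C(I+\lambda^dN)\le CI .
\]
Moreover $\log K\geq c\log(2+\min\{I/N,\ep/\ep_0\})$. As $I/\log(2+I/N)\geq c$, Lemma \ref{lem:chain} now yields \eqref{eq:multi}.

For the lower bound write $N_0:=N(\Sigma_0)$ and $I_0:=I(\Sigma_0)$. Set $H:=\max\{H_0,I_0/N_0-1\}\asymp I_0/N_0$ and $\rho:=he^H$. By \eqref{eq:Irange} we have $\rho\le1$. Choose $N_0$ centres in the lattice $2\rho\,\mathbb Z^d$, all within a ball of radius $CN_0^{1/d}\rho$. At each centre place the chain of Lemma \ref{lem:long}(1). If $\ep_0>0$ and the chain of Lemma \ref{lem:long}(3) with $\tau=\ep_0/(4\ep)$ is longer, use that one instead. Let $\Sigma$ be the set of all the points of these chains.

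The functions at one centre vanish near the points at the other centres. The concatenation of the chains is therefore a chain, and Lemma \ref{lem:chain} gives
\[
\Steps_l(\Sigma)\geq\frac{cN_0H}{\log\big(2+\min\{H,\ep/\ep_0\}\big)} .
\]
For $h\le r\le\rho$ we have $N(\Sigma,r)=N_0$. For $r\geq\rho$, comparison of volumes gives $N(\Sigma,r)\le C(1+N_0(\rho/r)^d)$. Hence, using \eqref{eq:Irange} for $\Sigma_0$,
\[
N_0H\le I(\Sigma)\le C\big(N_0H+\log(1/h)\big)\le CI_0 .
\]
Thus $N(\Sigma)=N_0$ and $I(\Sigma)\asymp N_0H\asymp I_0$, and Theorem \ref{thm:multi} is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tri}]
The upper bound in (1) follows from \eqref{eq:multi} and \eqref{eq:Irange}, because $t/\log(2+t)$ is increasing for $t\geq1$. The upper bound in (2) follows from Lemmas \ref{lem:chain} and \ref{lem:extra}.

For (3), let $i<j$ be indices of a chain. Then $\cT_{z_i}\psi_j=0$. If $\|z_j-z_i\|_1\le1$, then \eqref{eq:lip} gives $\ep<\Lambda^q_{\psi_j}(z_j)\le2\|z_j-z_i\|_1^{\gamma-q}$. The points of the chain thus have mutual distances greater than $(\ep/2)^{1/(\gamma-q)}$, and \eqref{eq:doubling} bounds their number by $CN(\Sigma)$. A one-point set shows that $\mathcal R_k(\ep)\geq1$.

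For the lower bounds in (1) and (2), apply parts (1) and (2) of Lemma \ref{lem:long} with $\rho=1$, so that $H\asymp\log(1/\ep)$. The points of the resulting chain form a set $\Sigma$ with $N(\Sigma)=1$. By Lemma \ref{lem:chain}, $\Steps_l(\Sigma)$ is at least the length of the chain. This establishes Theorem \ref{thm:tri}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eluder}]
Suppose that \eqref{eq:eluder} holds in $\Omega$, so that $\|\psi_j\|\le2$ and $\ep\le\ep'<2$. Let $K_0$ be as in Lemma \ref{lem:count}, and join $i<j$ by an edge if $|\psi_j(z_i)|>\ep'/K_0$. Each $j$ has fewer than $K_0^2$ earlier neighbours, so the indices can be split into $\lceil K_0^2\rceil$ sets containing no edge. Each set is a chain with parameters $\ep'$ and $\ep'/K_0$. Lemma \ref{lem:count} and \eqref{eq:doubling} give $n\le CI(\Omega)$.

For $\rho\geq h$ we have $N(\Omega_h,3\rho)\le N(\Omega,\rho)$. Hence $I(\Omega_h)\le CI(\Omega)$, which gives the upper bound on $\Omega_h$.

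For the lower bound choose $x_1,x_2,\ldots\in\Omega$ successively, each as far as possible from its predecessors. Set $\rho_1:=1$ and $\rho_i:=\min\{1,\dist(x_i,\{x_1,\dots,x_{i-1}\})\}$, and let $\nu(\rho):=\#\{i:\rho_i\geq\rho\}$. For $\rho\le1$ the balls of radius $\rho$ about the first $\nu(\rho)$ points cover $\Omega$, so $\nu(\rho)\geq N(\Omega,2\rho)$.

Let $h_1:=e^{H_1}h$, where $H_1\geq H_0$ is a large constant. For each $i$ with $\rho_i\geq h_1$, Lemma \ref{lem:long}(3) with $\tau=1/4$ gives a chain localised at $(x_i,\rho_i)$ of length at least $c\log(\rho_i/h)$. Its points lie in $\Omega_h$, and its functions vanish at the points of all the earlier chains. Since $4\sum_{s\geq1}16^{-s}<1$, the concatenation satisfies \eqref{eq:eluder} with $\ep'=\ep$. Its length is at least
\[
c\sum_{i:\,\rho_i\geq h_1}\log\frac{\rho_i}h=c\Big(H_1\nu(h_1)+\int_{h_1}^1\nu(\rho)\frac{d\rho}\rho\Big),
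\]
which by \eqref{eq:doubling} is at least a constant multiple of $I(\Omega)$. This proves Corollary \ref{cor:eluder}.
\end{proof}

\end{document}
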